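\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\maj}{maj}

\begin{document}
\title{Extensive sequential memory lifetime achieved by feedforward networks of noisy nonlinear neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network of neurons can hold a stream of events by passing it along a
feedforward pathway. When the neurons are noisy and saturate, a chain
of $N$ neurons is known to provide a memory lifetime of order
$N/\log N$. Here we show that the logarithm can be removed without any
recurrent connection. Whenever the gain exceeds one, there is a
feedforward network whose lifetime is proportional to $N$. It needs no
external clock, bias input or prepared initial state, and its error
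probability decreases faster than any power of $N$. We also determine
the best proportionality factor at low noise. For hyperbolic tangent
neurons receiving one bit per time step, it is asymptotically $1$ for
feedforward networks and $\log_2(1/\sigma)$ for unrestricted networks,
where $\sigma$ is the noise level. Finally, we show that order
$N/\log N$ cannot be exceeded by any strictly layered network, or by
any purely excitatory network, even a recurrent one.
\end{abstract}

\section{Introduction}

Understanding speech or planning a movement requires access to events
that have already passed. Since a single neuron forgets quickly, it is
natural to ask how long a network of $N$ neurons can retain each item
of an ongoing input stream. Linear neurons of unlimited dynamic range
can attain a memory lifetime proportional to $N$, called an extensive
lifetime \citep{White2004,Ganguli2008}. Superposition codes also attain
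it if the dynamic range grows with the length of the sequence
\citep{Frady2018}. With a fixed range and a fixed noise level, linear
operation gives at most order $\sqrt N$ \citep{Ganguli2008}.
\citet{Toyoizumi2012} showed that saturation can be used to remove
noise. His excitatory feedforward chains retain $I$ bits per time step
for a time of order $(N/I)/\log(N/I)$, provided that their gain exceeds
one. We know of no better published bound for this model.

The logarithm is the cost of protecting each bit separately, and coding
theory suggests protecting many bits together. Memories of constant
redundancy can indeed be built from unreliable components
\citep{Taylor1968,Kuznetsov1973,Gacs2001}, but they use feedback to
correct the same registers repeatedly. In a feedforward network,
information can never stay in place, and all activity is determined by
the input and noise of the last $N$ steps. Such a network cannot even
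sustain a periodic clock to mark where a codeword begins. The question
studied here is whether an extensive lifetime is possible under these
restrictions.

The main result is that it is. For the same neurons and the same
condition on the gain as in \citet{Toyoizumi2012}, we construct a
feedforward network with a lifetime proportional to $N/I$
(Theorem~\ref{th:main}). At low noise we obtain the optimal
proportionality factor, both with and without recurrent connections
(Theorem~\ref{th:low}). The construction differs from a simple chain in
having inhibitory synapses and connections that skip layers. We prove
that the logarithm returns if either feature is forbidden
(Theorem~\ref{th:upper}).

\section{Result}

We first specify the model and outline the construction. We then derive
a general method for turning a short, moderately reliable pathway into
a long, highly reliable one. This method yields all our lower bounds on
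the lifetime. Upper bounds are derived last.

\subsection{Defining the memory lifetime for general connectivity}

Consider $N$ neurons driven by an input $s(t)\in\{\pm1\}^I$ according to
\begin{equation}\label{eq:model}
r_i(t+1)=\phi\bigl(h_i(t)+\sigma\xi_i(t+1)\bigr),\qquad
h_i(t)=\sum_j w_{ij}r_j(t)+\sum_a v_{ia}s_a(t),
\end{equation}
where $\sigma>0$ and the $\xi_i(t)$ are independent standard Gaussian
variables. The function $\phi$ is odd, nondecreasing, concave on
$(0,\infty)$ and bounded by $1$. Examples are $\tanh(\beta x)$ and
$\sgn(x)$. So that noise cannot be overcome just by strengthening
synapses, we require
\begin{equation}\label{eq:norm}
\sum_j|w_{ij}|+\sum_a|v_{ia}|\le1\quad\text{for every }i.
\end{equation}

A network is \emph{feedforward} if its connections contain no directed
cycle. It is \emph{layered} if its neurons are divided into layers so
that the first layer receives only the input and every other layer
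receives only from the preceding one. It is \emph{excitatory} if all
$w_{ij}$ and $v_{ia}$ are nonnegative. The chain of
\citet{Toyoizumi2012} satisfies Eq.~\ref{eq:norm} and has all three
properties.

A network has \emph{memory lifetime $L$ with error $\epsilon$} if there
are sets of neurons $\mathcal S_1,\dots,\mathcal S_I$ and a time $t_0$
with the following property. For every initial state
$r(0)\in[-1,1]^N$, every input sequence, every $t\ge t_0$ and every
$a$, the average activity of $\mathcal S_a$ at time $t+L$ has the sign
$s_a(t)$ with probability at least $1-\epsilon$. We call a probability
\emph{negligible} if it decreases faster than every power of $1/L$ as
$L\to\infty$. A feedforward network forgets its initial state within
$N$ steps, so in analyzing one we let $t$ run over all integers.

Let $\mu(x)=\mathbb E\,\phi(x+\sigma\xi)$ be the mean response. Its
slope $\mu'(0)$ is the \emph{gain}.

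\begin{theorem}\label{th:main}
Suppose that $\mu'(0)>1$. There is a constant $C$, depending only on
$\phi$ and $\sigma$, such that for all sufficiently large $L$ and all
$I\ge1$, some feedforward network of at most $CIL$ neurons has memory
lifetime $L$ with negligible error, uniformly in $I$.
\end{theorem}

The idea is as follows. The input is cut into frames, and each frame is
encoded with nested parity checks. The encoded stream travels along a
pathway of constant width, where errors occur at a small constant rate.
Small correcting circuits, placed often, remove isolated errors. Larger
circuits, placed more rarely, remove the errors that the small ones
leave. The large circuits are so rare that we can afford to build them
from large populations. All these circuits must know where the frames
begin. We generate the frame boundaries from noise, in one small
subnetwork that is shared by all parts of the pathway.
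Sections~\ref{sec:gates}--\ref{sec:assembly} give the proof.

\subsection{Populations of saturating neurons can act as logic gates.}
\label{sec:gates}

The function $\phi$ is a nonnegative mixture of $\sgn(x)$ and the ramps
$\sgn(x)\min(|x|,a)$, $a>0$. If $p_\sigma$ is the density of
$\sigma\xi$, smoothing these functions by the noise gives second
derivatives $2p_\sigma'(x)$ and $p_\sigma(x+a)-p_\sigma(x-a)$. Both are
negative for $x>0$. Hence, when the gain exceeds one, $\mu$ is strictly
concave on $[0,\infty)$ and has a unique positive fixed point
$x_*\le1$, which attracts $(0,1]$. By continuity, there are an integer
$\tau\ge1$ and a number $\eta>0$ such that $\mu_\pm=\mu\pm\eta$ satisfy
\begin{equation}\label{eq:restore}
\mu_-^{\circ\tau}(x_*/8)\ge0.9x_*,\qquad
\mu_+^{\circ\tau}(1)\le1.1x_*,\qquad
\mu_-(x_*/2)\ge x_*/2,
\end{equation}
where $\circ\tau$ denotes $\tau$-fold iteration. The construction uses
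only these inequalities for $x_*$, so $x_*$ need not be an exact fixed
point.

A \emph{population} is a set of $m$ neurons with identical incoming
weights, and its \emph{activity} is their average activity. Its input
will always be a linear combination of population activities and
external inputs, with coefficients of total magnitude at most $1$. This
ensures Eq.~\ref{eq:norm}. A \emph{chain} of width $m$ is a sequence of
such populations, each receiving the activity of the previous one with
coefficient $1$.

A population has a \emph{fault} at a given time if its noise variables
satisfy
\[
\sup_x\Bigl|\frac1m\sum_i\phi(x+\sigma\xi_i)-\mu(x)\Bigr|>\eta.
\]
This event does not depend on the input. Since $\phi$ is monotone with
values in $[-1,1]$, the supremum is at most twice the uniform distance
between the empirical and true distribution functions of the $\xi_i$.
That distance exceeds $\delta$ with probability at most
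$2e^{-2m\delta^2}$ \citep{Massart1990}. Therefore
\begin{equation}\label{eq:fault}
P(\text{fault})\le2e^{-\eta^2m/2}.
\end{equation}

We say that an activity $x$ \emph{represents} the bit $b\in\{\pm1\}$ if
$bx\ge x_*/2$. Every activity in $[-1,1]$ represents the unknown value
``?''. By Eq.~\ref{eq:restore}, a chain without faults preserves a
represented bit. In particular, a chain of length $L$ is reliable at
width $O(\log L)$, which is the scaling found by \citet{Toyoizumi2012}.

A majority gate is made of four chains of length $\tau$. Three of them
receive the three arguments. The fourth receives their outputs with
coefficients $1/3$, or $-1/3$ for an argument that is to be negated.
Suppose that there is no fault and that two arguments, after negation,
represent $+1$. Whatever the third is, the fourth chain receives at
least $(0.9+0.9-1.1)x_*/3>x_*/8$, so its output represents $+1$. The
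same holds for $-1$ by symmetry. Thus the gate implements the function
$\maj$ on $\{+1,-1,?\}$ that equals $b=\pm1$ when at least two
arguments equal $b$, and equals ? otherwise.

By a \emph{circuit} we mean an acyclic arrangement of these gates, with
negations but without constants. Given a reference bit $c$ that stands
for ``true'', $\maj(x,y,-c)$ is AND and $\maj(x,y,c)$ is OR. This has
two consequences.
\begin{enumerate}
\item[(i)] An odd function of bits that has an ordinary Boolean circuit
of size $S$ has a circuit of size $O(S)$. Take its first argument as
$c$. The result is correct when $c=+1$, and hence always, because both
the function and the circuit are odd. In particular, a product of an
odd number of bits has a circuit of linear size that reads only those
bits.
\item[(ii)] Say that the bits $c,e_1,\dots,e_p$ \emph{indicate} $j$ if
$e_j=c$ and all other $e_i$ equal $-c$. Then the OR over $i$ of
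($e_i$ AND $y_i$) equals $y_j$, even if the other $y_i$ are ?. We call
this circuit of size $O(p)$ a \emph{selector}.
\end{enumerate}

To keep track of time, we give each population an integer \emph{lag}.
Its activity and noise at time $u+\text{lag}$ are said to belong to
\emph{slot} $u$. The lag increases by one at each population along a
chain or gate, so a signal stays in its slot as it travels. Noise
variables in different slots are independent. The \emph{delay} of a
subnetwork is the lag of its outputs minus the lag of its inputs.
Connections that skip layers allow different slots to interact.

\begin{lemma}\label{lem:module}
Consider $p$ populations of a common lag, and a circuit with $S$ gates
and $Q=p(2W+1)$ arguments, indexed by $1\le a\le p$ and $|j|\le W$.
There is a feedforward network of $O(\tau(S+Q)^2)$ populations, called
a \emph{module}, whose outputs have a common lag and which has the
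following property. Assign to argument $(a,j)$ the bit represented by
population $a$ in slot $u+j$. Assign ? instead if there is no such bit
or if the module has a fault in that slot. If the module has no fault
in slot $u$, its outputs in slot $u$ represent the outputs of the
circuit.
\end{lemma}

\begin{proof}
Let $\ell$ be the input lag. Feed each input into a chain with lags
$\ell+1,\dots,\ell+2W+1$. Insert at most $S(S+Q)$ gates $\maj(x,x,x)$
into the circuit so that all paths from arguments to outputs have the
same length, and give its first populations lag $\ell+W+2$. Take
argument $(a,j)$ from the population of lag $\ell+W+1-j$ in chain $a$.
At time $u+\ell+W+1$ this population holds slot $u+j$. All later
processing of these values belongs to slot $u$.
\end{proof}

We will also need the fact that a chain does not remain undecided.

\begin{lemma}\label{lem:decide}
There is $c_0>0$ such that, for all large $m$ and every input in
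$[-1,1]$, the output of a chain of width $m$ and length $m^2$
represents a bit with probability at least $1-e^{-c_0m}$.
\end{lemma}

\begin{proof}
Put $\gamma=\eta/x_*$. Concavity and Eq.~\ref{eq:restore} give
$\mu(x)\ge(1+2\gamma)x$ on $[0,x_*/2]$. Let
$a_j=A(1+\gamma)^j/\sqrt m$. Suppose that $a_j\le x_*/2$ and that the
current activity is at least $a_j$. By monotonicity, the next activity
is at least a variable of mean $\mu(a_j)$ and variance at most $1/m$.
By Chebyshev's inequality, it is below $a_{j+1}$ with probability at
most $(\gamma A)^{-2}(1+\gamma)^{-2j}$. Fix $A$ so that these bounds
sum to at most $1/2$.

From any nonnegative activity, the next one is at least
$m^{-1}\sum_i\phi(\sigma\xi_i)$. By the central limit theorem, this
exceeds $a_0$ with probability at least some $p_0>0$ for all large $m$.
By symmetry, from any state the magnitude of the activity therefore
reaches $x_*/2$ within $O(\log m)$ steps with probability at least
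$p_0/2$. The chain allows $m$ successive attempts, and a represented
bit is kept unless a fault occurs. The failure probability is at most
$(1-p_0/2)^m+2m^2e^{-\eta^2m/2}$.
\end{proof}

\subsection{Sparsely placed parity checks prevent errors from accumulating.}
\label{sec:code}

The basic unit of the pathway is a \emph{$K$-bit link}, where $K\ge2$.
This is a layered network with $K$ input activities and $K$ output
populations in its last layer, together with a \emph{failure event}
determined by its noise in one slot. Outside that event, whenever the
inputs in the slot represent $K$ bits, the outputs must represent the
same bits. We write $n$ for its number of neurons, $d$ for its number
of layers, and $\epsilon_0$ for its failure probability.

We connect links in a hierarchy modeled on the relaying protocol of
\citet{Ling2022}, using iterated product codes \citep{Elias1954}. Let
$q_0\ge8$ be an even integer to be fixed below, and set
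\[
q=q_0K,\qquad q_k=qk^2,\qquad B_0=1,\qquad B_k=q_k^2B_{k-1}\quad(k\ge1).
\]
A \emph{$k$-block} is an interval of $B_k$ slots. We divide it into
$q_k^2$ consecutive $(k-1)$-blocks and regard them as a square array.
Let $\mathcal C_0=\{\pm1\}^K$. Let $\mathcal C_k$ consist of the
$q_k\times q_k$ arrays of words of $\mathcal C_{k-1}$ whose entrywise
product along every row and every column is the all-ones word. A word
of $\mathcal C_k$ occupies a $k$-block, with $K$ bits in each slot.

Each $\mathcal C_k$ is closed under entrywise multiplication. Hence the
entries of the array outside its last row and column can be chosen
freely in $\mathcal C_{k-1}$. The others are products of $q_k-1$ or
$(q_k-1)^2$ of them, and these numbers are odd. By induction, the
number of free bits in a word of $\mathcal C_k$ is
\begin{equation}\label{eq:rate}
KB_k\prod_{j\le k}\Bigl(1-\frac1{q_j}\Bigr)^2
\ge KB_k\Bigl(1-\frac4q\Bigr)\ge\Bigl(K-\frac12\Bigr)B_k,
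\end{equation}
and every bit is a product of an odd number of free bits.

There are three estimates of any bit of such a word: the bit itself,
the product of the corresponding bits in the rest of its row, and the
same product for its column. They use disjoint sets of $(k-1)$-blocks.
Their majority is therefore correct if at most one $(k-1)$-block
contains wrong or unknown values.

The \emph{repeater} $R_k$ is a module with $W=B_k$ and populations of
size $B_k$ that performs this correction. For each of the $B_k$
positions that the current slot could have in its $k$-block, it
computes the $K$ majorities appropriate to that position. Selectors
then choose among the results. They are driven by $B_k+1$ \emph{control
inputs}, which are supposed to indicate the true position. We supply
these in Sec.~\ref{sec:clock}. The circuit has
$O(Kq_kB_k)=O(B_k^2)$ gates and $O(B_k^2)$ arguments. By
Lemma~\ref{lem:module}, $R_k$ has at most $C_1B_k^4$ populations and
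$C_1B_k^5$ neurons, where $C_1$ depends only on $\tau$.

Let $\Lambda_0$ be the link. Let $\Lambda_k$ consist of $q_k^{12}$
copies of $\Lambda_{k-1}$ in series, followed by $R_k$.

\begin{lemma}\label{lem:hierarchy}
One can choose $q_0$, depending only on $\tau$ and $\eta$, so that the
following holds whenever $\epsilon_0\le q^{-57}$. The network
$\Lambda_k$ has at most $(n+\frac12)B_k^6$ neurons and delay at least
$dB_k^6$. For each $k$-block there is an event, determined by the noise
of $\Lambda_k$ in that block and of probability
\begin{equation}\label{eq:eps}
\epsilon_k\le q_{k+1}^{-56}\,e^{-2^k},
\end{equation}
on which we call the block \emph{bad} for $\Lambda_k$. Suppose that a
block is not bad, that all repeaters receive correct control inputs in
its slots, and that the input in the block represents a word of
$\mathcal C_k$. Then the output in the block represents the same word,
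whatever happens in other slots.
\end{lemma}

\begin{proof}
The network contains $B_k^6$ links in series and $B_k^6/B_j^6$ copies
of $R_j$ for each $1\le j\le k$. The repeaters thus contribute at most
$C_1\sum_{j\ge1}B_j^{-1}\le2C_1/q^2$ neurons per link. This is at most
$1/2$ for large $q_0$.

Call a slot bad for $\Lambda_0$ if the link fails in it. Call a
$k$-block bad for $\Lambda_k$ if $R_k$ has a fault in one of its slots,
or if two of its $(k-1)$-blocks are each bad for some copy of
$\Lambda_{k-1}$. If the block is not bad, then by induction all but at
most one of its $(k-1)$-blocks reach $R_k$ intact.
Lemma~\ref{lem:module} and property (ii) of selectors show that $R_k$
restores the word.

The events for distinct $(k-1)$-blocks involve disjoint sets of noise
variables. Hence
\begin{equation}\label{eq:rec}
\epsilon_k\le\tfrac12q_k^4\bigl(q_k^{12}\epsilon_{k-1}\bigr)^2
+2C_1B_k^5e^{-\eta^2B_k/2}.
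\end{equation}
Equation~\ref{eq:eps} holds for $k=0$ by assumption. If it holds for
$k-1$, the first term of Eq.~\ref{eq:rec} is at most
$\frac12q_k^{-84}e^{-2^k}$. This is at most half the required bound,
since $q_{k+1}\le4q_k\le q_k^{3/2}$. Because $q_{k+1}\le B_k$ and
$2^k\le\sqrt{B_k}$, the second term is at most the other half provided
that $4C_1y^{61}e^{\sqrt y-\eta^2y/2}\le1$ for all $y\ge q_0^2$. This
holds for large $q_0$.
\end{proof}

\subsection{Noise can substitute for a clock.}
\label{sec:clock}

We now fix the link and let $L$ grow. Constants in this section and the
next may depend on the link. Let $\nu$ be the least integer with
$2^\nu\ge(\log L)^2$, and put $B=B_\nu=q^{2\nu}(\nu!)^4$. Then
$\epsilon_\nu$ is negligible, and
\begin{equation}\label{eq:B}
(\log L)^4\le B=L^{o(1)}.
\end{equation}
We will divide the slots into \emph{frames} of length $B$ or $B+1$. The
first $B$ slots of each frame form a $\nu$-block. Allowing two lengths
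makes it possible to choose the boundaries locally, by the marker
method of ergodic theory \citep{Keane1977,Alpern1979}.

Choose $j$ with $B^2\le2^j<2B^2$. Take $j+1$ chains of width $B$ and
length $B^2$ that receive zero input. Call the signs of their outputs
\emph{coins}. If an output is exactly zero, define its coin by an
auxiliary fair bit, which is used only in the analysis and is counted
as part of the noise. Since $\phi$ is odd, the coins are fair. They are
independent across chains and slots.

Call a slot a \emph{candidate} if its $j+1$ coins agree, which has
probability $2^{-j}$. Call it a \emph{marker} if it is a candidate and
none of the preceding $B^2-1$ slots is. Markers are at least $B^2$
apart. Disjoint intervals of $B^2$ slots end in markers independently,
each with probability $2^{-j}(1-2^{-j})^{B^2-1}\ge1/(6B^2)$. An
interval of $B^5$ slots therefore contains a marker except with
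probability $e^{-B/6}$.

Write the distance from one marker to the next as $aB+b$, where
$0\le b<B\le a$. Divide this stretch into $b$ frames of length $B+1$,
followed by $a-b$ frames of length $B$. Almost surely, this divides all
slots into frames.

The \emph{control word} of slot $u$ consists of a reference bit $c(u)$,
which is its first coin, and $O(B)$ further bits. Relative to $c(u)$,
one group of these bits indicates the pair formed by the length of the
frame and the position of $u$ in it. For each $1\le k\le\nu$, another
group indicates the position of $u$ in its $k$-block. In the extra slot
of a long frame, the latter groups are set to $-c(u)$.

Unless one of the two intervals of length $B^5$ adjacent to $u$ lacks a
marker, the control word can be computed in time polynomial in $B$ from
the coins within $B^5+B^2$ slots of $u$. In the exceptional case, let
the computation return $c(u)$ in every position. Reversing all coins
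leaves the markers unchanged and reverses $c(u)$, so the computed
function is odd. By (i) and Lemma~\ref{lem:module}, it is implemented
by a module of $B^{O(1)}$ populations of size $B$.

Number the lags so that the outputs of this module have lag $0$. Feed
them into chains of width $B$ and length $D$, where $D=O(B^6)$ is
specified below. We call the whole subnetwork the \emph{controller}. It
is feedforward and has $B^{O(1)}=L^{o(1)}$ neurons. By
Lemma~\ref{lem:decide}, Eq.~\ref{eq:fault} and the estimate for
markers, the control word of a given slot is represented at every lag
$0,\dots,D$, except with probability $B^{O(1)}e^{-\Omega(B)}$. This is
negligible by Eq.~\ref{eq:B}.

\subsection{Evaluating the memory lifetime of the assembled network}
\label{sec:assembly}

Carrying the control words for all $L$ steps would require another long
delay line. We avoid this by decoding the stream every $D$ steps and
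dividing it into frames afresh.

\begin{proposition}\label{prop}
Suppose that Eq.~\ref{eq:restore} holds and that a $K$-bit link with
$n$ neurons and $d$ layers has failure probability at most
$(q_0K)^{-57}$. For all large $L$, there is a feedforward network with
$K-1$ inputs and
\[
N\le\frac{n+1}{d}\,L
\]
neurons that has the following property. For each $t$ there is an event
of negligible probability, determined by the noise alone. Outside this
event, if the input activities represent bits at all times within $L^2$
of $t$, then the outputs at time $t+L$ represent the input bits of time
$t$.
\end{proposition}

\begin{proof}
A \emph{segment} consists of an encoder, the network $\Lambda_\nu$ and
a decoder in series. A frame contains at most $(K-1)(B+1)$ input bits.
By Eq.~\ref{eq:rate}, they fit into the free positions of a word of
$\mathcal C_\nu$. Fill any unused free positions with copies of the
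first input bit of the frame. The encoder writes the resulting word
into the $\nu$-block of the frame. The decoder copies the free bits
back to their original slots.

Both are modules with $W=B$ and populations of size $B$. They compute
their outputs for each of the $2B+1$ possible pairs of frame length and
position, and then apply selectors. Each value to be computed is a
product of an odd number, at most $KB$, of bits. Their circuits
therefore have $O(B^2)$ gates and arguments, and the modules have
$O(B^5)$ neurons. Thus a segment has at most $(n+\frac12+o(1))B^6$
neurons. Its delay $D$ is at least $dB^6$ and at most its number of
neurons.

Connect $\lfloor L/D\rfloor$ segments in series. Complete the delay to
$L$ with $K-1$ chains of width $B$ and length less than $D$. In each
segment, number the lags and slots so that the input of that segment
has lag $0$. A module whose data inputs have lag $\ell$ takes its
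control inputs from lag $\ell$ of the controller. A single controller
serves all segments, and the network has no cycle. Its size is at most
\[
\frac LD\Bigl(n+\frac12+o(1)\Bigr)B^6+L^{o(1)}\le\frac{n+1}{d}\,L
\]
for large $L$.

Say that a segment \emph{succeeds} on a frame if the control words of
the frame are represented at all lags, the encoder and decoder have no
fault in the frame, and its $\nu$-block is not bad. By
Lemmas~\ref{lem:module} and~\ref{lem:hierarchy}, if the inputs then
represent bits throughout the frame, the segment delays those bits by
exactly $D$ steps. The frames are independent of the noise in the
segments. Conditioning on the frames and using Eqs.~\ref{eq:fault}
and~\ref{eq:eps}, together with the bound for the controller, shows
that a given segment fails on the frame containing a given slot with
negligible probability.

Exclude such failures for all segments and all slots within $L^2$ of
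$t$, and exclude faults in the final chains during the same period.
This is a union of polynomially many events, so its probability is
negligible. To delay the bits that enter at one time, a segment needs
represented inputs only within $B$ steps of that time. Since
$L+LB\le L^2$, induction along the segments gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $K=2$ and $d=1$. Let the link consist of two populations of size
$m$, each copying one input, and let it fail if either has a fault.
Choose the constant $m$ so that $4e^{-\eta^2m/2}\le(2q_0)^{-57}$.
Proposition~\ref{prop} gives a one-bit network with lifetime $L$ and at
most $(2m+1)L$ neurons. Use $I$ copies in parallel.
\end{proof}

For independent fair input bits, Fano's inequality shows that the
readout at time $t+L$ has at least $I(1-H_2(\epsilon))$ bits of mutual
information with $s(t)$, where $H_2$ is the binary entropy. Thus the
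lifetime $N/I$ also holds under the information criterion of
\citet{Toyoizumi2012}.

\subsection{Almost every neuron adds one step of memory at low noise.}

In Proposition~\ref{prop}, all the error correction costs at most one
neuron per link. The efficiency of the network is therefore set by the
link, which we now optimize for small $\sigma$. Put
\[
J=\lceil\log_2(1/\sigma)\rceil,\qquad
I_\sigma=\lfloor J-20\log_2J\rfloor.
\]

\begin{theorem}\label{th:low}
Fix $\beta>1$ and let $\sigma$ be sufficiently small. For all
sufficiently large $L$, memory lifetime $L$ with negligible error is
achieved by
\begin{enumerate}
\item[(a)] a feedforward network with $N\le(1+1/J)L$, if
$\phi(x)=\tanh(\beta x)$ and $I\le I_\sigma$;
\item[(b)] a recurrent network with $N\le(1+1/J)IL/I_\sigma$, if
$\phi(x)=\tanh(\beta x)$, for every $I$;
\item[(c)] a recurrent network with $N\le(1+3e^{-1/(500\sigma^2)})IL$,
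if $\phi(x)=\sgn(x)$, for every $I$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
We build a link that carries $K=I_\sigma+1$ bits in the analog activity
of one neuron per layer. Constants in this proof depend only on
$\beta$.

Let $x_*$ be the positive fixed point of $\phi$. Choose $\tau$ and
$\eta$ so that Eq.~\ref{eq:restore} holds with $\phi\pm2\eta$ in place
of $\mu_\pm$. Since $|\mu-\phi|\le\beta\sigma$, Eq.~\ref{eq:restore}
then holds for all small $\sigma$, and $q_0$ does not depend on
$\sigma$. Let the link fail if any of its noise variables in the slot
exceeds $J$ in magnitude. It will have $O(J^9)$ neurons, so
$\epsilon_0=O(J^9e^{-J^2/2})\le(q_0K)^{-57}$. Outside this event, each
neuron computes $\phi$ to within $\zeta=\beta\sigma J$. For small
$\sigma$, single neurons are then populations without faults, and we
use them to build gates.

\emph{Amplification.} There is a constant $C_2$ such that a chain of
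width one and length $O(J)$ maps every input with
$C_2\zeta\le|x|\le1$ to $x_*\sgn(x)+O(\zeta)$. To see this, choose
$0<x_1<x_*$ with $\phi'(x_1)<1$, and $\gamma>0$ with
$\phi(x)\ge(1+2\gamma)x$ on $[0,x_1]$. An activity $x\ge\zeta/\gamma$
is followed by one of at least $\min((1+\gamma)x,x_1)$. After $O(J)$
steps the activity therefore stays at or above $x_1$. There, each step
multiplies its distance from $x_*$ by at most $\phi'(x_1)$ and adds at
most $\zeta$. Another $O(J)$ steps reduce this distance to $O(\zeta)$.
We call this chain an amplifier.

\emph{Transport.} Let the input bits be $b_1,\dots,b_K$, and put
\[
y_k=\sum_{j\le k}2^{-j}b_j,\qquad T=J^9,\qquad \alpha=\frac1{8T},
\qquad f_l=\tanh^{\circ l}.
\]
Amplify the inputs and feed them to one neuron with weights
$\alpha2^{-j}/(\beta x_*)$, whose sum is less than $1$. Continue with a
line of single neurons joined by weights $1/\beta$, which we call the
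carrier. Since $\tanh$ is $1$-Lipschitz, the activity of its $l$th
neuron is
\begin{equation}\label{eq:carrier}
z_l=f_l(\alpha y_K)+O(T\zeta)\qquad(l\le2T).
\end{equation}

For complex $|z|\le1/2$, comparison of Taylor series gives
$|\tanh z-z|\le\tan|z|-|z|\le|z|^3$. By induction, for $l\le2T$ the
function $f_l$ is analytic on $|z|\le4\alpha$ and satisfies
$|f_l(z)-z|\le l/T^3\le\alpha$ there. Cauchy's estimates now have two
consequences. First, $f_l'\ge2/3$ on $[-\alpha,\alpha]$. Second, the
$j$th Taylor coefficient of $y\mapsto f_l(\alpha y)$ has magnitude at
most $4^{-j}$. Thus, for $|y|\le1$, we can compute $f_l(\alpha y)$ to
within $O(\sigma)$ from $J$ fixed coefficients by Horner's rule with
$O(J)$-bit arithmetic. This takes $O(J^3)$ Boolean gates, uniformly in
$l\le2T$.

\emph{Recovery.} After $T$ steps of the carrier, we recover the bits in
$K$ successive stages. The carrier continues alongside, and the bits
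already found are passed on by chains of width one. In stage $k\ge2$, a
circuit computes from $b_1,\dots,b_{k-1}$ digits
$e_1,\dots,e_J\in\{\pm1\}$ with
\[
\sum_j2^{-j}e_j=f_l(\alpha y_{k-1})+O(\sigma).
\]
These digits are amplified to $\tilde e_j=x_*e_j+O(\zeta)$. Here $l$ is
the index of the carrier neuron in the same layer as the $\tilde e_j$.
Since $f_l$ is odd, we may define the digits for $b_1=+1$ and extend
them by oddness, so (i) gives a circuit with $O(J^3)$ gates. We make it
layered as in Lemma~\ref{lem:module} and pad it to a depth $O(J^3)$
fixed in advance. This determines $l$ before the coefficients are
chosen.

A further amplifier receives the input
\begin{equation}\label{eq:compare}
\frac12\Bigl(x_*z_l-\sum_j2^{-j}\tilde e_j\Bigr)
=\frac{x_*}2\bigl[f_l(\alpha y_K)-f_l(\alpha y_{k-1})\bigr]+O(T\zeta),
\end{equation}
whose weights satisfy Eq.~\ref{eq:norm}. In stage $1$ we have $y_0=0$
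and omit the digits. Because $b_k(y_K-y_{k-1})\ge2^{-K}$, the bracket
has sign $b_k$ and magnitude at least
$\frac23\alpha2^{-K}=\Omega(\sigma J^{11})$. The error term is
$O(\sigma J^{10})$. Hence the output of this amplifier represents
$b_k$.

The stages occupy $O(J^4)$ layers, so $l\le2T$ throughout. Each stage
has $O(J^6)$ neurons. The link is layered, with $d\ge J^9$ and
$n\le d+O(J^7)$. Therefore $(n+1)/d\le1+O(J^{-2})$, and
Proposition~\ref{prop} proves (a). If $I<I_\sigma$, we supply the spare
inputs with copies of the first.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
We send a single input stream through the same pathway $p=K-1$ times.
Let $m=\lceil(\log L)^2\rceil$, and apply Proposition~\ref{prop} with
delay $L'=\lfloor(L-(p-1)m^2)/p\rfloor$. Feed the external bit to input
$1$. For $a<p$, connect output $a$ to input $a+1$ through a chain of
width $m$ and length $m^2$. Append to output $p$ a chain of width $m$
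and length less than $p$, making the total delay $L$.

The noise that a signal meets in a feedback chain is independent of the
activity with which it enters. By Lemma~\ref{lem:decide}, after an
initial transient all inputs therefore represent bits throughout any
given period of length $O(L^2)$, except with negligible probability.
This holds for every initial state. The exceptional events of
Proposition~\ref{prop} depend only on the noise, so the proposition
applies even though the inputs are now produced by the network itself.
Applying it to each of the $p$ passes, and excluding faults in the
added chains, gives lifetime $L$ with negligible error. With $I$
parallel copies,
\[
N\le(1+o(1))\,\frac{n+1}{dp}\,IL\qquad(L\to\infty).
\]
The link constructed for (a) now gives (b).

For $\phi=\sgn$ and small $\sigma$, Eq.~\ref{eq:restore} holds with
$x_*=1$, $\tau=1$ and $\eta=0.05$. Take
$p=\lceil e^{1/(500\sigma^2)}\rceil$. Let the link be one layer of
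$K=p+1$ neurons, each copying one input, and let it fail if some
$|\sigma\xi_i|\ge1/2$. Its failure probability is at most
$2Ke^{-1/(8\sigma^2)}$. Since $58/500<1/8$, this is below
$(q_0K)^{-57}$ for small $\sigma$. Here $(n+1)/(dp)=1+2/p$, which gives
(c).
\end{proof}

\subsection{Extensive memory requires inhibition and a nonlayered architecture.}

We finally show that the above constructions are optimal in the senses
claimed, and that simpler architectures cannot match them.

\begin{theorem}\label{th:upper}
Suppose that a network of $N$ neurons has memory lifetime $L$ with
error $\epsilon\le1/4$.
\begin{enumerate}
\item[(a)] We have
$IL(1-H_2(\epsilon))\le\frac N2\log_2(1+\sigma^{-2})$. For
$\phi=\sgn$, the right side can be replaced by $N$.
\item[(b)] If the network is feedforward, then $L\le N$.
\item[(c)] If the network is layered, or if it is excitatory with
arbitrary recurrent connections, then
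\[
N\ge\frac{L\log(L/4)}{8\log(1/\kappa)},\qquad
\kappa=P(|\sigma\xi|>1).
\]
In particular, $L=O(N/\log N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), fix the initial state, use independent fair input bits, and
take $t\ge t_0+L$. The $IL$ bits presented at times $t-L,\dots,t-1$ are
decoded from $r(t)$ and from subsequent input and noise. The latter are
independent of those bits and of $r(t)$. By Fano's inequality, $r(t)$
carries at least $IL(1-H_2(\epsilon))$ bits about them. This
information passes through the $N$ Gaussian channels
$h_i(t-1)\mapsto h_i(t-1)+\sigma\xi_i(t)$. Since $|h_i|\le1$, each has
capacity at most $\frac12\log_2(1+\sigma^{-2})$. For sign neurons,
$r(t)$ has entropy at most $N$ bits.

Part (b) holds because a path in an acyclic network contains at most
$N$ neurons. If $L>N$, then $r(t+L)$ does not depend on $s(t)$.

For (c), we couple two runs of the network from the same initial state.
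Given the present states, we couple the Gaussian variables
$h_i+\sigma\xi_i$ and $h_i'+\sigma\xi_i'$ independently for each $i$,
making them equal on the common part of their densities. The remaining
parts lie on opposite sides of $(h_i+h_i')/2$, so this coupling
preserves the order of $h_i$ and $h_i'$. The probability of equality is
$P(|\sigma\xi|>|h_i-h_i'|/2)$. Since the Gaussian tail is log-concave
and $|h_i-h_i'|\le2$, this is at least $\kappa^{|h_i-h_i'|/2}$. Thus
\begin{equation}\label{eq:merge}
P\bigl(r(t+1)=r'(t+1)\mid\text{past}\bigr)\ge\kappa^{\Delta(t)/2},
\qquad \Delta(t)=\sum_i|h_i(t)-h_i'(t)|.
\end{equation}
Suppose that the two input sequences differ only at one time
$j\ge t_0$. Once the runs merge after that time, they stay together.
Both readouts are correct with probability at least $1/2$, so with at
least that probability the runs have not merged by time $j+L$.

Consider first a layered network with $n_l$ neurons in layer $l$. At
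time $j+l$ the runs can differ only in that layer. By
Eq.~\ref{eq:merge} and convexity,
\[
\frac12\le\prod_{l=1}^L(1-\kappa^{n_l})\le\exp(-L\kappa^{N/L}).
\]
Hence $L\kappa^{N/L}\le\log2$, which implies the claim.

Now consider an excitatory network. Let $s^{(j)}$ be the input whose
components all equal $+1$ up to time $j$ and $-1$ afterwards. Let
$M_j(t)\in[-N,N]$ be the expectation of $\sum_ih_i(t)$ under this
input. The inputs $s^{(j)}$ and $s^{(j-1)}$ differ only at time $j$.
Because all weights are nonnegative, their coupled runs remain ordered
neuron by neuron. Their distance $\Delta_j(t)$ therefore satisfies
\[
\mathbb E\,\Delta_j(t)=M_j(t)-M_{j-1}(t).
\]
For each $t$, the sum over $j=t_0+1,\dots,t_0+L$ telescopes and is at
most $2N$. Summing also over $t=t_0+1,\dots,t_0+2L$, we find a $j$ with
\[
\mathbb E\sum_{t=j}^{j+L-1}\Delta_j(t)\le4N.
\]
By Markov's inequality, this sum is at most $16N$ with probability at
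least $3/4$. So with probability at least $1/4$, the sum is at most
$16N$ and the runs have not merged by time $j+L$. Let $t_*$ be the
first $t\ge j$ at which $r(t+1)=r'(t+1)$. Equation~\ref{eq:merge} and
convexity give
\[
1\ge\sum_{t=j}^{j+L-1}P(t_*=t)
\ge\mathbb E\sum_{t=j}^{j+L-1}\mathbf 1\{t_*\ge t\}\,\kappa^{\Delta_j(t)/2}
\ge\frac14L\kappa^{8N/L}.
\]
Taking logarithms completes the proof.
\end{proof}

\section{Discussion}

We have determined how the best memory lifetime of noisy saturating
neurons depends on the architecture. For one input bit per step, gain
above one and a fixed error tolerance of at most $1/4$, it is of order
$N/\log N$ for layered networks and for excitatory networks. The chain
of \citet{Toyoizumi2012} is thus optimal, up to a constant, in both
classes. For general feedforward networks it is of order $N$, so
recurrence can improve only the constant. When the error is required to
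vanish as $N\to\infty$, Theorems~\ref{th:low} and~\ref{th:upper}
identify that constant in the subsequent limit $\sigma\to0$. For
$\tanh(\beta x)$ with $\beta>1$ and fixed $I$, the best ratio $L/N$
tends to $1$ without recurrence and is $(1+o(1))\log_2(1/\sigma)/I$
with it. For sign neurons with recurrence, it tends to $1/I$.

The closest precedent for the construction is the protocol of
\citet{Ling2022} for a long line of relays. The idea of nesting codes
whose rates approach one, and of decoding the higher levels at
increasingly rare positions, is taken from their work. Hierarchical
correction also underlies the cellular automata of \citet{Gacs2001}.
The relays of Ling and Scarlett store and process data without error
and know where each block begins. Here all storage and processing is
noisy, acyclic and counted in $N$, and the block boundaries must be
produced by the network. The shared controller and the repeated
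reframing in Sec.~\ref{sec:assembly} make this possible at linear cost.
\citet{Hadjicostis2005} obtained constant redundancy for unreliable
linear machines by coding across many machines running in parallel.
Theorem~\ref{th:main} already applies to a single input stream.

Several other tools are also borrowed. Restoring signals in bundles of
noisy elements goes back to \citet{vonNeumann1956}. The use of a third
logical value, and of selectors that mask it, is standard for circuits
exposed to undecided signals \citep{Friedrichs2018}. The argument for
layered networks in Theorem~\ref{th:upper}(c) adapts the logarithmic
bound on layer width of \citet{Makur2020} to Gaussian noise. The bound
for excitatory networks uses a further observation. In such a network
all past inputs push the activity in the same direction, so they must
share a total dynamic range of $2N$.

These results concern what is possible in principle. We have not
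optimized the constants, and the construction overtakes a simple chain
only at sizes far beyond those of biological circuits. The controller
projects to many targets, and the analog link of Theorem~\ref{th:low}
needs precise weights. The stream is directly readable at the ends of
segments, that is, every $L^{o(1)}$ steps, and is held in coded form in
between. It remains open to find the best proportionality factor at a
fixed noise level, and to determine whether a learning rule can produce
an extensive lifetime in networks of moderate size.

\end{document}
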